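# Enlarge, Project, Accelerate: A Short Proof of Stochastic Acceleration under Generalized Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Dvinskikh, Gasnikov, Lobanov and Latypov proved an accelerated high-probability complexity bound for stochastic convex optimization under asymmetric $(L_0,L_1)$-smoothness and norm-sub-Gaussian noise. We give a short proof of this bound and of its strongly convex counterpart under the same assumptions. Their two-phase method is replaced by one run of the projected similar-triangles method on a ball of twice the usual radius. The minimizer then lies well inside the ball, and this margin pays for the curvature caused by large gradients. As a result, the classical potential inequality holds on every sample path, and no bound on gradients, gaps or curvature along the trajectory is needed. The resulting complexity has no multiplicative $L_1R_0$-factors on its leading terms and no statistical burn-in.

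## 1 Introduction

The problem studied here is

$$
\min_{x\in\mathbb R^d} f(x),
$$

for a differentiable convex $f$ that can be observed only through unbiased stochastic gradients. Following Zhang et al. (2020), we allow the curvature at $x$ to be as large as $L_0+L_1\|\nabla f(x)\|$. If the starting point is within distance $R_0$ of a minimizer, the curvature on the relevant ball can be exponential in $L_1R_0$, so a direct use of the smooth theory gives poor bounds.

With exact gradients, acceleration in this model was studied by Gorbunov et al. (2025), Vankov et al. (2025) and Tyurin (2026). Lobanov (2026) treats the related model in which curvature grows with the function gap. With stochastic gradients, Gaash et al. (2025) analyzed clipped SGD, while Yu et al. (2025) and Anonymous (2026) analyzed momentum methods.

Our subject is the main theorem of Dvinskikh et al. (2026). Put $\bar R=3R_0$ and $\bar\kappa=1+L_1\bar R$, and let $\Delta_{\rm cert}$ be a known bound on the initial gap. Their method ARC-SG finds an $\varepsilon$-solution with probability at least $1-\alpha$ in

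$$
\widetilde O\left(1+L_1R_0+\bar\kappa^{1/2}\sqrt{\frac{L_0\bar R^2}{\varepsilon}}+\bar\kappa^3\frac{\sigma^2\bar R^2}{\varepsilon^2}+\bigl(1+L_1R_0+\bar\kappa^3\bigr)\frac{\sigma^2L_1^2}{L_0^2}\right) \tag{1}
$$

oracle calls, where $\sigma$ is the noise level. For $\mu$-strongly convex $f$, their restarted version needs

$$
\widetilde O\left((1+L_1R_0)\Bigl(1+\sqrt{\tfrac{L_0}{\mu}}\Bigr)+\sqrt{\tfrac{L_0}{\mu}}\log_+\frac{\mu R_0^2}{\varepsilon}+\Bigl(1+L_1\sqrt{\tfrac{\varepsilon}{\mu}}\Bigr)^3\frac{\sigma^2}{\mu\varepsilon}+\frac{\sigma^2L_1^3R_0}{\mu^2}+\bar\kappa^3\frac{\sigma^2L_1^2}{L_0^2}\right) \tag{2}
$$

calls. Here $\log_+a=\log\max\{e,a\}$, and $\widetilde O$ hides polylogarithmic factors in $L_1R_0$, $L_1^2\Delta_{\rm cert}/L_0$, $L_0\bar R^2/\varepsilon$ and $1/\alpha$.

Later papers improved (1) using other methods. Lobanov, Dvinskikh and Gasnikov (2026) and El Bakkali El Kadi and Gorbunov (2026) made the dependence on $L_1R_0$ additive, even under heavy-tailed noise. These two analyses are the closest to ours. Rudomanov et al. (2026) determined the optimal complexity under light tails, which is of order $1+L_1R_0+\sqrt{L_0R_0^2/\varepsilon}+\sigma^2R_0^2\varepsilon^{-2}\log(e/\alpha)$. Tyurin et al. (2026) also report an accelerated high-probability bound for this class.

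The earlier proofs in Table 1 share one difficulty. The one-step inequality of an accelerated method requires a curvature bound at the query point, and that point is random. One can measure the curvature with additional samples. Alternatively, one can bound it by the gap, bound the gap by the potential, and close the resulting circle with a stopping time or an induction over good events.

We avoid this step. We project onto the ball of radius $2R_0$, so that the minimizer is at least $R_0$ from the boundary. A gradient step splits into the actual displacement and the part removed by the projection. The displacement is at most $4R_0$, and the curvature attributable to it is absorbed by the usual negative square. The removed part can be arbitrarily long, but it lowers the potential by $R_0$ times its length, which covers the curvature attributable to it. What remains is the classical analysis of the smooth case.

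| Work | Method | Where the one-step inequality is available |
|---|---|---|
| Dvinskikh et al. | warm-up, proximal levels, restarted batched solver, finisher | in balls with a certified gradient cap |
| Lobanov, Dvinskikh, Gasnikov | clipping, projection, gap-halving phases | until the potential crosses a threshold |
| El Bakkali El Kadi, Gorbunov | clipping, one or two phases | on an event built by induction |
| Rudomanov et al. | two stages, curvature measured by an extra sample | when the sampling errors are below a threshold |
| This paper | projection, one loop | at every step of every sample path |

*Table 1: Structure of the proofs in the convex case. The second and third rows also cover heavy tails. The fourth has a sharper bound than ours, by a logarithm in the first term.*

The theorem of Dvinskikh et al. is phrased for the output of ARC-SG. We prove its full guarantee, with the same function class, oracle, inputs and success probability, for a simpler method. We make no claim about the iterates of ARC-SG, and no claim of priority for the improved rate.

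Most of our ingredients are known. The iteration is that of Lan (2012) and Gasnikov and Nesterov (2018). Projection with a positive initial weight is used by Lobanov, Dvinskikh and Gasnikov (2026) to keep steps local, and an enlarged ball appears in Lobanov (2026). Our weights combine the geometric and square-root rules of El Bakkali El Kadi and Gorbunov (2026) with the standard noise cap, which Rudomanov et al. (2026) also use. The concentration argument follows Nemirovski et al. (2009), and the restarts are standard (Ghadimi and Lan, 2013). The gain from an interior point is classical for reflected processes (Tanaka, 1979) and for the Frank–Wolfe method (Guélat and Marcotte, 1986). To our knowledge, the new step is to use that gain to cancel the gradient-dependent curvature in the accelerated potential.

**Contributions.**

- We prove an unconditional potential inequality under $(L_0,L_1)$-smoothness, using only convexity, the local descent inequality and the projection inequality.
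- We derive (1) and (2) from it in a stronger form. The convex proof uses no gradient–gap relation, clipping, batching, restarts, stopping times or maximal inequalities.

## 2 Preliminaries

Fix a minimizer $x^\star$ of $f$ and write $f^\star=f(x^\star)$. We are given a point $x^0$ and numbers

$$
R_0\ge\|x^0-x^\star\|,\qquad \Delta\ge f(x^0)-f^\star .
$$

We assume $R_0>0$, since otherwise $x^0$ is optimal. Norms are Euclidean, $B(c,r)$ is a closed ball, $\Pi_Q$ is the projection onto $Q$, and $1/L_1=\infty$ when $L_1=0$. The assumptions are those of Dvinskikh et al. (2026).

**Assumption 1 (Convexity).** The objective is a differentiable convex function on $\mathbb R^d$.

**Assumption 2 (Generalized smoothness).** For some $L_0>0$ and $L_1\ge0$,

$$
\|\nabla f(y)-\nabla f(x)\|\le\bigl(L_0+L_1\|\nabla f(x)\|\bigr)\|y-x\|\qquad\text{whenever }\|y-x\|\le 1/L_1 .
$$

**Assumption 3 (Sub-Gaussian oracle).** Let $\mathcal F_{t-1}$ be the history before call $t$. At an $\mathcal F_{t-1}$-measurable point $x_t$, the oracle returns $g_t=\nabla f(x_t)+\zeta_t$, where

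$$
\mathbb E[\zeta_t\mid\mathcal F_{t-1}]=0,\qquad \mathbb E\bigl[\exp(\|\zeta_t\|^2/\sigma^2)\mid\mathcal F_{t-1}\bigr]\le e .
$$

For $\sigma=0$ this means $\zeta_t=0$ almost surely.

We need two elementary facts, both proved in Appendix A.

**Lemma 1 (Local descent).** If $\|y-x\|\le1/L_1$, then

$$
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\bigl(L_0+L_1\|\nabla f(x)\|\bigr)\|y-x\|^2 .
$$

**Lemma 2 (Projection with a margin).** Let $Q$ be a closed convex set containing $B(x^\star,R_0)$. For $v\in\mathbb R^d$, put $z=\Pi_Q(v)$ and $p=v-z$. Then

$$
\langle p,x^\star-z\rangle\le-R_0\|p\| .
$$

## 3 The Method

For a target $\varepsilon>0$ and a failure probability $\alpha\in(0,1)$, set

$$
Q=B(x^0,2R_0),\qquad \kappa=1+16L_1R_0,\qquad \ell=\log(4/\alpha),
$$

$$
h(A)=\frac{\kappa}{A}+2\sqrt{\frac{L_0}{A}}+\frac{20\,\ell\sigma^2}{\varepsilon}.
$$

The ball $Q$ contains $B(x^\star,R_0)$, is contained in $B(x^\star,3R_0)$, and has diameter $4R_0$.

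> **Algorithm 1** (similar triangles on the enlarged ball)
>
> Input: $x^0,R_0,\Delta,L_0,L_1,\sigma,\varepsilon,\alpha$. If $\Delta\le\varepsilon$, return $x^0$.
>
> Set $y_0=z_0=x^0$ and $A_0=R_0^2/\Delta$. For $t=1,2,\dots$:
>
> 1. Set $a_t=1/h(A_{t-1})$, $\;A_t=A_{t-1}+a_t$ and $\theta_t=a_t/A_t$.
> 2. Query $g_t$ at $x_t=(1-\theta_t)y_{t-1}+\theta_tz_{t-1}$.
> 3. Set $z_t=\Pi_Q(z_{t-1}-a_tg_t)$ and $y_t=(1-\theta_t)y_{t-1}+\theta_tz_t$.
> 4. If $A_t\ge10R_0^2/\varepsilon$, set $N=t$ and return $y_N$.

The weights and the number $N$ of oracle calls are deterministic. Each summand of $h$ enforces one condition:

$$
a_t\le A_{t-1}/\kappa,\qquad 4L_0a_t^2\le A_{t-1},\qquad \ell\sigma^2a_t\le\varepsilon/20 . \tag{3}
$$

**The potential.** We use the standard quantity

$$
\Phi_t=A_t\bigl(f(y_t)-f^\star\bigr)+\tfrac12\|z_t-x^\star\|^2 .
$$

**Proposition 1 (Pathwise inequality).** Under Assumptions 1 and 2, for every $1\le t\le N$ and arbitrary error vectors $\zeta_1,\dots,\zeta_t$,

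$$
\Phi_t\le\Phi_{t-1}+a_t\langle\zeta_t,x^\star-z_{t-1}\rangle+2a_t^2\|\zeta_t\|^2 .
$$

## 4 Main Results

**Theorem 1 (Convex case).** Under Assumptions 1–3, the output $\hat x$ of Algorithm 1 satisfies $f(\hat x)-f^\star\le\varepsilon$ with probability at least $1-\alpha$. The number of oracle calls is at most

$$
2(1+16L_1R_0)\log_+\frac{20\Delta}{\varepsilon}+36\sqrt{\frac{L_0R_0^2}{\varepsilon}}+800\,\frac{\sigma^2R_0^2}{\varepsilon^2}\log\frac4\alpha . \tag{4}
$$

**Remark 1 (Default certificate).** The value $\Delta=L_0R_0^2e^{L_1R_0}$ is always admissible (Appendix E). With it, the first term of (4) is $\widetilde O((1+L_1R_0)^2)$, as for the default certificate of ARC-SG.

**Theorem 2 (Strongly convex case).** If $f$ is also $\mu$-strongly convex, the restarts of Algorithm 1 described in Appendix D return an $\varepsilon$-solution with probability at least $1-\alpha$ in

$$
O\left((1+L_1R_0)\log_+\frac{\Delta}{\mu R_0^2}+\sqrt{\frac{L_0}{\mu}}\log_+\frac{\mu R_0^2}{\varepsilon}+\frac{\sigma^2}{\mu\varepsilon}\log\frac4\alpha\right) \tag{5}
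$$

oracle calls. The implied constant is absolute.

**Corollary 1 (The bounds of Dvinskikh et al.).** Under Assumptions 1–3, for every $\varepsilon>0$, $\alpha\in(0,1)$ and $\Delta_{\rm cert}\ge f(x^0)-f^\star$, an $\varepsilon$-solution is found with probability at least $1-\alpha$ within the budget (1). If $f$ is $\mu$-strongly convex, it is found within the budget (2).

**Proof ideas.** Summing Proposition 1 leaves two noise sums, which need to be controlled only at the final time. Markov's inequality does this and gives $\Phi_N\le10R_0^2$. The number of steps is at most twice the integral of $h$. Appendices A–C contain the whole proof of Theorem 1.

## 5 Conclusion

Doubling the projection radius and keeping the averaging weight below $1/(1+16L_1R_0)$ makes the classical analysis of accelerated stochastic approximation valid under generalized smoothness. Like ARC-SG, the method needs to know $L_0,L_1,\sigma,R_0$, and $\mu$ when it is restarted. Its only projection is onto a single ball. The argument does not remove the logarithm in the first term of (4), which Rudomanov et al. (2026) achieve with a more elaborate method.

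## A Structural lemmas

**Proof of Lemma 1.** We have

$$
f(y)-f(x)-\langle\nabla f(x),y-x\rangle=\int_0^1\langle\nabla f(x+\tau(y-x))-\nabla f(x),\,y-x\rangle\,d\tau .
$$

By Assumption 2, the integrand is at most $\tau(L_0+L_1\|\nabla f(x)\|)\|y-x\|^2$. ∎

**Proof of Lemma 2.** The projection satisfies $\langle p,u-z\rangle\le0$ for all $u\in Q$. If $p\ne0$, take $u=x^\star+R_0p/\|p\|$. If $p=0$, the claim is trivial. ∎

## B Concentration

**Lemma 3.** Let Assumption 3 hold. Let $a_1,\dots,a_N>0$ be deterministic, with $V:=\sigma^2\sum_ta_t^2\le R_0^2/\ell$. Let $v_t$ be $\mathcal F_{t-1}$-measurable vectors with $\|v_t\|\le3R_0$. Then, with probability at least $1-\alpha$,

$$
\sum_{t=1}^Na_t\langle\zeta_t,v_t\rangle\le6R_0^2\qquad\text{and}\qquad\sum_{t=1}^Na_t^2\|\zeta_t\|^2\le R_0^2 .
$$

**Proof.** Assume $\sigma>0$, since otherwise both sums vanish.

If a real random variable $X$ satisfies $\mathbb EX=0$ and $\mathbb Ee^{X^2/w}\le e$, then $\mathbb Ee^X\le e^w$. For $w\le1$, this follows from $e^X\le X+e^{X^2}$ and Jensen's inequality. For $w>1$, the bound $X\le w/2+X^2/(2w)$ and Jensen's inequality give $\mathbb Ee^X\le e^{(w+1)/2}\le e^w$.

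Let $\lambda=\ell/(3R_0^2)$. Apply this fact conditionally on $\mathcal F_{t-1}$ to $X=\lambda a_t\langle\zeta_t,v_t\rangle$, with $w=9\lambda^2R_0^2\sigma^2a_t^2$. The tower property gives

$$
\mathbb E\exp\Bigl(\lambda\sum_ta_t\langle\zeta_t,v_t\rangle\Bigr)\le e^{9\lambda^2R_0^2V}\le e^{\ell}.
$$

Since $6\lambda R_0^2=2\ell$, Markov's inequality shows that the first bound fails with probability at most $e^{-\ell}$.

Next, $V^{-1}\sum_ta_t^2\|\zeta_t\|^2$ is a convex combination of the variables $\|\zeta_t\|^2/\sigma^2$, so its exponential has mean at most $e$. By Markov's inequality, the second bound fails with probability at most $e^{1-R_0^2/V}\le e^{1-\ell}$. The two failure probabilities add up to at most $(1+e)\alpha/4<\alpha$. ∎

## C Analysis of the method

### C.1 Proof of Proposition 1

Drop the index from $a_t$, $\theta_t$ and $\zeta_t$. Put

$$
r=\|z_t-z_{t-1}\|,\qquad s=a\|\zeta\|,\qquad G=\|\nabla f(x_t)\|,\qquad p=z_{t-1}-ag_t-z_t .
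$$

Both $z_{t-1}$ and $z_t$ lie in $Q$. Together with (3), this gives

$$
r\le4R_0,\qquad L_1\theta r\le\tfrac14,\qquad L_0a\theta\le\tfrac14 . \tag{6}
$$

By the definition of $p$,

$$
a\nabla f(x_t)=(z_{t-1}-z_t)-p-a\zeta . \tag{7}
$$

*Descent.* Let $\varphi(u)=f(x_t)+\langle\nabla f(x_t),u-x_t\rangle$. Since $\|y_t-x_t\|=\theta r\le1/L_1$, Lemma 1 gives

$$
f(y_t)\le\varphi(y_t)+\tfrac12(L_0+L_1G)\theta^2r^2 .
$$

As $\varphi$ is affine,

$$
A_t\varphi(y_t)=A_{t-1}\varphi(y_{t-1})+a\varphi(x^\star)+a\langle\nabla f(x_t),z_t-x^\star\rangle .
$$

Convexity gives $\varphi\le f$. Using also $A_t\theta=a$, we obtain

$$
A_t\bigl(f(y_t)-f^\star\bigr)-A_{t-1}\bigl(f(y_{t-1})-f^\star\bigr)\le a\langle\nabla f(x_t),z_t-x^\star\rangle+\tfrac12(L_0+L_1G)a\theta r^2 . \tag{8}
$$

*The linear term.* Take the inner product of (7) with $z_t-x^\star$. Expand squares in the first summand, apply Lemma 2 to the second, and apply Cauchy–Schwarz to the third:

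$$
\begin{aligned}
a\langle\nabla f(x_t),z_t-x^\star\rangle\le{}&\tfrac12\|z_{t-1}-x^\star\|^2-\tfrac12\|z_t-x^\star\|^2-\tfrac12r^2\\
&-R_0\|p\|+a\langle\zeta,x^\star-z_{t-1}\rangle+sr .
\end{aligned}\tag{9}
$$

*The curvature term.* Taking norms in (7) gives $aG\le r+\|p\|+s$. By (6),

$$
\tfrac12(L_0+L_1G)a\theta r^2\le\tfrac18r^2+\tfrac18r\,aG\le\tfrac14r^2+\tfrac12R_0\|p\|+\tfrac18sr . \tag{10}
$$

Insert (9) and (10) into (8). The terms containing $\|p\|$ have a nonpositive sum, so

$$
\Phi_t-\Phi_{t-1}-a\langle\zeta,x^\star-z_{t-1}\rangle\le\tfrac98sr-\tfrac14r^2\le\tfrac{81}{64}s^2\le2s^2 . \qquad ∎
$$

### C.2 Proof of Theorem 1

If $\Delta\le\varepsilon$, there is nothing to prove. Assume $\Delta>\varepsilon$.

*Cost.* The function $h$ is decreasing, so the weights $a_t$ increase and the algorithm stops. By (3), $A_t\le2A_{t-1}$. Hence

$$
10R_0^2/\varepsilon\le A_N\le20R_0^2/\varepsilon .
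$$

For $A\in[A_{t-1},A_t]$ we have $h(A)\ge h(2A_{t-1})\ge h(A_{t-1})/2$. Therefore $1=a_th(A_{t-1})\le2\int_{A_{t-1}}^{A_t}h(A)\,dA$. Summing over $t$ gives

$$
N\le2\int_{R_0^2/\Delta}^{20R_0^2/\varepsilon}h(A)\,dA\le2\kappa\log\frac{20\Delta}{\varepsilon}+8\sqrt{\frac{20L_0R_0^2}{\varepsilon}}+800\,\frac{\ell\sigma^2R_0^2}{\varepsilon^2}.
$$

Since $8\sqrt{20}<36$, this proves (4).

*Accuracy.* By (3), $\ell\sigma^2\sum_ta_t^2\le\varepsilon A_N/20\le R_0^2$. Lemma 3 therefore applies with $v_t=x^\star-z_{t-1}$. Also $\Phi_0\le A_0\Delta+\frac12R_0^2=\frac32R_0^2$. Summing Proposition 1 shows that, with probability at least $1-\alpha$,

$$
A_N\bigl(f(y_N)-f^\star\bigr)\le\Phi_N\le\tfrac32R_0^2+6R_0^2+2R_0^2\le10R_0^2\le\varepsilon A_N . \qquad ∎
$$

## D Strongly convex restarts: proof of Theorem 2

Let $R_k=2^{-k}R_0$, and let $m\ge0$ be the least integer with $\mu R_m^2/8\le\varepsilon$. Put $\varepsilon_{-1}=\Delta$ and

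$$
\varepsilon_k=\max\{\mu R_k^2/8,\ \varepsilon\},\qquad \alpha_k=2^{k-m-1}\alpha\qquad(0\le k\le m).
$$

Set $w_0=x^0$. For $k=0,\dots,m$, run Algorithm 1 from $w_k$ with distance bound $R_k$, gap bound $\varepsilon_{k-1}$, target $\varepsilon_k$ and failure probability $\alpha_k$. Call its output $w_{k+1}$, and return $w_{m+1}$.

*Accuracy.* If run $k<m$ meets its target, strong convexity gives $\|w_{k+1}-x^\star\|^2\le2\varepsilon_k/\mu=R_{k+1}^2$. The inputs of run $k+1$ are then valid. By Theorem 1, applied conditionally on the past, run $k$ is the first to fail with probability at most $\alpha_k$. Since $\sum_k\alpha_k<\alpha$ and $\varepsilon_m=\varepsilon$, the output has the stated guarantee.

*Cost.* Comparing Lemma 1 at $x^\star$ with strong convexity gives $\mu\le L_0$. The definitions give $m+1=O(\log_+(\mu R_0^2/\varepsilon))$ and

$$
R_k^2\le8\varepsilon_k/\mu,\qquad \varepsilon_k\ge4^{m-k-1}\varepsilon,\qquad \varepsilon_{k-1}\le4\varepsilon_k\ \text{ for }k\ge1 .
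$$

Now sum (4) over the runs.

- The first terms total $O\bigl((1+L_1R_0)\log_+(\Delta/(\mu R_0^2))+m\bigr)$, because the logarithm is at most $\log80$ for $k\ge1$ and $\sum_kR_k\le2R_0$.
- The second terms total $O\bigl((m+1)\sqrt{L_0/\mu}\bigr)$, which also absorbs the $m$ above.
- With $j=m-k$, the third terms total at most

$$
\frac{6400\,\sigma^2}{\mu\varepsilon}\sum_{j\ge0}4^{1-j}\log\frac{2^{j+3}}{\alpha}=O\Bigl(\frac{\sigma^2}{\mu\varepsilon}\log\frac4\alpha\Bigr).
$$

Together these give (5). ∎

## E Remarks and comparisons

**Proof of Corollary 1.** We must check that our logarithms are among those hidden in (1) and (2).

If $L_1R_0>1$, take $\Delta=\Delta_{\rm cert}$. Otherwise take $\Delta=\min\{\Delta_{\rm cert},L_0R_0^2/2\}$, which is admissible by Lemma 1 at $x^\star$. In both cases

$$
\Delta\le ML_0R_0^2,\qquad M:=\max\{1,\ L_1^2\Delta_{\rm cert}/L_0\}.
$$

Hence $\log_+(20\Delta/\varepsilon)\le\log_+(20M)+\log_+(L_0R_0^2/\varepsilon)$, and (4) is

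$$
\widetilde O\Bigl(1+L_1R_0+\sqrt{L_0R_0^2/\varepsilon}+\sigma^2R_0^2/\varepsilon^2\Bigr).
$$

This is within (1), since $\bar\kappa\ge1$ and $\bar R\ge R_0$.

In the strongly convex case, $L_0/\mu\ge1$ gives

$$
\log_+\frac{\Delta}{\mu R_0^2}\le\log_+M+\log\frac{L_0}{\mu}\le\Bigl(1+\sqrt{\tfrac{L_0}{\mu}}\Bigr)\log_+M .
$$

So the three terms of (5) are within the first three terms of (2). ∎

**Proof of Remark 1.** Divide $[x^\star,x^0]$ into $n\ge\max\{1,L_1R_0\}$ equal pieces, each of length at most $\delta=R_0/n$. Let $G_i$ be the gradient norm at the $i$-th node. Then $G_0=0$, and Assumption 2 gives $G_{i+1}\le(1+L_1\delta)G_i+L_0\delta$. Thus

$$
G_n\le nL_0\delta(1+L_1\delta)^n\le L_0R_0e^{L_1R_0}.
$$

By convexity, $f(x^0)-f^\star\le G_nR_0\le L_0R_0^2e^{L_1R_0}$. For this value of $\Delta$, we have $\log_+(20\Delta/\varepsilon)\le L_1R_0+\log_+(20L_0R_0^2/\varepsilon)$. ∎
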